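\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\bf How far is a convex tensor kernel\\ from having a feature map?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor kernels of even order $q$ are defined through feature maps into $\ell^q$, but the
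associated learning method only needs the Gram tensor to define a convex form. We ask how
much is lost, on $n$ points, when such a convex kernel is replaced by one that has a feature
map. Up to logarithmic factors, the worst-case increase in Gaussian complexity is
$n^{1/4-1/(2q)}$, the square root of the increase caused by an ordinary kernel. We also show
that every convex form of degree $q$ is within a factor $n^{(q-2)/4}$ of a sum of squares, and
that this exponent is optimal. Two-sided approximation by feature maps is strictly harder:
every quartic norm embeds into $\ell^4$ with distortion $n^{3/16}$, and some need $n^{1/6}$,
whereas the classical exponents are $1/4$ and $1/8$. The main tool is a multilinear
Hardy--Littlewood inequality that does not refer to a basis.
\end{abstract}

\section{Introduction}

Salzo, Suykens and Rosasco \cite{SSR}, building on \cite{SS}, showed that
$\ell^p$-regularization admits a kernel trick when the conjugate exponent $q$ is an even
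integer. Their kernel has $q$ arguments and is built from a feature map into $\ell^q$. However,
the dual problem and the representation formula never call this map. They make sense whenever
the Gram tensor defines a convex form, and we then call the kernel \emph{convex}.

For $q=2$ every convex kernel has a feature map. For $q\ge4$ this fails, as Schatten norms
show \cite{Pis78}; in particular the question in footnote~2 of \cite{SSR}, on the existence of
a feature map, has a negative answer. Here we ask a quantitative question. \emph{How well can
an arbitrary convex tensor kernel be imitated, on $n$ points, by a true $\ell^p$ model?}

The root of a convex form is a polynomial seminorm \cite{Rez79,AKH}. Approximation of general
norms by polynomial expressions is studied in \cite{Bar03,AKH}, and for fixed degree it loses a
factor of order $\sqrt n$. If the norm is already polynomial, Euclidean approximation loses
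$n^{1/2-1/q}$, by standard arguments \cite{Lew78,TJ89}. We know of no better general bound,
even if arbitrary sums of squares are allowed as approximants. In the other direction, convex
forms need not be sums of squares \cite{Ble09,Sau23}, but these results concern exact
representation.

We consider three ways of measuring the loss. For two of them we find the exact exponent, for
every even $q$. For the third we improve both classical bounds when $q=4$, the case treated in
detail in \cite{SSR}; its exact exponent remains open.

Section~\ref{sec:main} formulates the problem and states the results.
Section~\ref{sec:theory} presents the tools behind the upper bounds, and
Section~\ref{sec:examples} the kernels behind the lower bounds. All proofs are in the appendix.

\paragraph{Notation.}
Throughout, $q\ge4$ is even and $1/p+1/q=1$. The letter $C$ denotes constants depending only
on $q$ (on $d$ in Theorem~\ref{thm:HL}), and $A\lesssim B$ means $A\le C(\log 2n)^C B$. We
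write $\abs{\cdot}$ for the Euclidean norm, $\odot$ for the Hadamard product, $\Pi_F$ for the
orthogonal projection onto a subspace $F$, and $g$ for a standard Gaussian vector. A form is a
homogeneous polynomial. We identify it with its symmetric multilinear form and with its
symmetric coefficient tensor, whose Euclidean (Frobenius) norm is $\norm{\cdot}_\Fr$.
The \emph{dyadic blocks} of a nonincreasing list are its positions $[m,2m[$, for
$m=1,2,4,\dots$

\section{Motivation and main contribution}
\label{sec:main}

\subsection{Tensor kernels with a feature map}

Fix points $x_1,\dots,x_n$. A symmetric function $K$ of $q$ points defines the form
\[
P(\alpha)=\sum_{i_1,\dots,i_q=1}^n K(x_{i_1},\dots,x_{i_q})\,\alpha_{i_1}\cdots\alpha_{i_q},
\qquad \alpha\in\R^n .
\]
In \cite{SSR} one has $K(x'_1,\dots,x'_q)=\sum_k\phi_k(x'_1)\cdots\phi_k(x'_q)$ for a feature
map $\Phi=(\phi_k)_k$ into $\ell^q$, so that $P(\alpha)=\norm{\sum_i\alpha_i\Phi(x_i)}_q^q$.
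Thus $K$ has a feature map on the sample exactly when $P$ lies in the cone $\QC$ of sums of
$q$-th powers of linear forms. This cone is closed, because it is generated by the convex hull
of $\{\scal{b}{\cdot}^q:\abs b=1\}$, which is compact and does not contain $0$. Averaging over
Gaussian vectors $b$ shows that $\QC$ contains $Q^{q/2}$ for every positive semidefinite
quadratic form $Q$. These elements correspond to ordinary kernels.

A larger cone is the set $\SC$ of sums of squares of forms of degree $q/2$. We have $P\in\SC$
exactly when $K$ is the symmetrization of an ordinary positive definite kernel on
$(q/2)$-tuples of sample points. For $q=4$ this means that the $n^2\times n^2$ matrix
representing $P$ in \cite{SSR} can be replaced by a positive semidefinite one.

\subsection{Tensor kernels beyond feature maps}

Suppose only that $P$ is convex. Then $P\ge0$ and $\norm{\alpha}=P(\alpha)^{1/q}$ is a
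seminorm, being the gauge of the symmetric convex set $\{P\le1\}$. Let $\norm{\cdot}_*$ be the
gauge of
\[
\BC_P=\{f\in\R^n : \scal f\alpha\le\norm\alpha \text{ for all }\alpha\}.
\]
If $K$ has a feature map, $\BC_P$ consists of the vectors $(\scal{w}{\Phi(x_i)})_i$ with
$\norm w_p\le1$. In general, the two problems
\[
\min_{f}\ \frac\gamma2\abs{f-y}^2+\frac1p\norm f_*^p
\qquad\text{and}\qquad
\min_\alpha\ \frac1qP(\alpha)+\frac1{2\gamma}\abs\alpha^2-\scal y\alpha
\]
are Fenchel duals, and their solutions satisfy $\bar f=q^{-1}\nabla P(\bar\alpha)$. These are
the dual problem and the representation formula of \cite{SSR}.

For convex forms $P$ and $L$ we have $\BC_P\subset\BC_L$ if and only if $P\le L$. Moreover, the
Gaussian complexity $n^{-1}\E\sup_{f\in\BC_P}\scal fg$ is within a factor $C$ of
$n^{-1}(\E P(g))^{1/q}$. For a convex form $P\ne0$ we therefore define
\begin{align*}
\mathsf c(P)&=\inf\{\E L(g)/\E P(g) : L\in\QC,\ P\le L\},\\
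\mathsf s(P)&=\inf\{D : P\le S\le DP\text{ for some }S\in\SC\},\\
\mathsf d(P)&=\inf\{D : P\le L\le DP\text{ for some }L\in\QC\}.
\end{align*}
Here $\mathsf c(P)^{1/q}$ measures the growth in complexity when the hypothesis class $\BC_P$
is enclosed in an $\ell^p$ model, and $\mathsf d(P)^{1/q}$ is the least distortion of a linear
embedding of $\norm\cdot$ into $\ell^q$. Both $\mathsf c$ and $\mathsf s$ lie between $1$ and
$\mathsf d$. Nonnegativity of $P$ alone would not make $\mathsf d$ finite, as
$\alpha_1^2\alpha_2^2$ shows.

We write $\mathsf c_q(n),\mathsf s_q(n),\mathsf d_q(n)$ for the suprema over all nonzero convex
forms of degree $q$ in $n$ variables, that is, over all convex kernels on $n$ points. Euclidean
approximation bounds all three by $Cn^{(q-2)/2}$; see Proposition~\ref{prop:position}.

\begin{example}
\label{ex:schatten}
Let $n=m^2$ and let $P$ be the $q$-th power of the Schatten $q$-norm on $m\times m$ matrices.
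Let $Z$ be the tensor product of two independent standard Gaussian vectors in $\R^m$. Then
$\E\scal bZ^q\le C\abs b^q$ for all $b$, while $\E P(Z)\ge m^q$ and $\E P(g)\le Cm^{q/2+1}$.
Hence $\mathsf d(P)\ge\mathsf c(P)\ge n^{(q-2)/4}/C$. The bound on $\mathsf d(P)$ goes back to
Pisier \cite{Pis78}. This form is a sum of squares, so $\mathsf s(P)=1$.
\end{example}

\subsection{The cost of a feature map}

\begin{theorem}
\label{thm:main}
For every even $q\ge4$,
\[
n^{(q-2)/4}\lesssim\mathsf c_q(n)\lesssim n^{(q-2)/4}
\qquad\text{and}\qquad
n^{(q-2)/4}\lesssim\mathsf s_q(n)\lesssim n^{(q-2)/4}.
\]
\end{theorem}

So Schatten norms are the worst case for $\mathsf c$, up to logarithms. One might expect the
same for $\mathsf d$, which would give $\mathsf d_4(n)\lesssim n^{1/2}$. This is false.

\begin{theorem}
\label{thm:quartic}
We have $n^{2/3}\lesssim\mathsf d_4(n)\lesssim n^{3/4}$.
\end{theorem}

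\begin{table}[t]
\centering
\caption{Exponents of $n$. Dividing by $q$ gives the exponents for the norms.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
& classical range & this paper\\
\midrule
$\mathsf c_q(n)$ & $[(q-2)/4,\ (q-2)/2]$ & $(q-2)/4$\\
$\mathsf s_q(n)$ & $[0,\ (q-2)/2]$ & $(q-2)/4$\\
$\mathsf d_4(n)$ & $[1/2,\ 1]$ & $[2/3,\ 3/4]$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes these results. We add two comments.

\paragraph{Comparison with ordinary kernels.}
Take $P=\norm\cdot_q^q$. If $Q^{q/2}\ge P$ with $Q$ positive semidefinite, then $Q(e_i)\ge1$
for all $i$. Hence $\E Q(g)^{q/2}\ge n^{q/2}$, whereas $\E P(g)\le Cn$. So enclosing a convex
kernel in an ordinary one can multiply the complexity by $n^{1/2-1/q}$. By
Theorem~\ref{thm:main}, features in $\ell^q$ reduce the worst-case factor to its square root.

\paragraph{Relation to the $2\to q$ norm.}
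The upper bound on $\mathsf c$ is dual to Proposition~\ref{prop:moments} below. When $P$ is a
pseudo-moment tensor, that proposition bounds the sum-of-squares relaxation of the $2\to q$
norm. Polynomial improvements over the spectral bound for that problem were obtained by Hopkins
and Tiegel \cite{HT26}, and we claim no novelty for this special case. Pseudo-moment tensors
define sums of squares, so by Theorem~\ref{thm:main} a convex form can be polynomially far from
all of them.

\section{Main elements of the theoretical analysis}
\label{sec:theory}

A convex form is invariant under translation by its null space. For the upper bounds we may
therefore restrict $P$ to the orthogonal complement of that space and compose the approximants
with the orthogonal projection. So in this section $\norm\cdot=P^{1/q}$ is a norm.

The first step uses a position of the type introduced in \cite{Lew78,FTJ79}.

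\begin{proposition}
\label{prop:position}
Let $H=\E\nabla^2P(g)$.
\begin{enumerate}
\item[(i)] We have $\tr H=q\,\E P(g)$, and $\E P(\Pi_Fg)\le C\tr(H\Pi_F)$ for every subspace $F$.
\item[(ii)] After an invertible linear change of variables, $H=I$. In that case
\begin{equation}
\label{eq:lewis}
C^{-1}P(\alpha)\le\abs\alpha^q\le Cn^{(q-2)/2}P(\alpha).
\end{equation}
\end{enumerate}
\end{proposition}

Hardy and Littlewood \cite{HL34} for $d=2$, and Praciano-Pereira \cite{PP81} in general, proved
that a bounded $d$-linear form on $\ell^{2d}$ has square-summable coefficients. Their
statements use the coordinates of $\ell^{2d}$, which here would be the missing features. Our
main tool removes the coordinates at the price of a logarithmic factor.

\begin{theorem}
\label{thm:HL}
Let $d\ge2$ and let $\norm\cdot$ be any norm on $\R^n$ such that
\begin{equation}
\label{eq:regular}
\E\norm{\Pi_Fg}^2\le(\dim F)^{1/d}\qquad\text{for every subspace }F.
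\end{equation}
If $B$ is $d$-linear and $\abs{B(v_1,\dots,v_d)}\le\prod_i\norm{v_i}$ for all $v_1,\dots,v_d$,
then $\norm B_\Fr\lesssim1$.
\end{theorem}

The proof contracts one index at a time with a Gaussian vector, as in entanglement of
assistance \cite{SVW05}. Its key estimate \eqref{eq:cross} is modelled on the weak
monotonicity of quantum entropy \cite{LR73}.

Write $P[\alpha]$ for the tensor of order $q/2$ obtained by inserting $\alpha$ into half of the
arguments of $P$.

\begin{corollary}
\label{cor:frob}
If $\E P(\Pi_Fg)\le\lambda\dim F$ for every subspace $F$, then
\[
\norm{P[\alpha]}_\Fr^2\lesssim\lambda P(\alpha)\quad\text{for all }\alpha,
\qquad\text{and}\qquad \norm P_\Fr\lesssim\lambda\sqrt n .
\]
\end{corollary}

The first inequality yields an explicit sum of squares for Theorem~\ref{thm:main}. In the
position $H=I$, it is a multiple of
\begin{equation}
\label{eq:sos}
S(\alpha)=\norm{P[\alpha]}_\Fr^2+n^{-(q-2)/2}\abs\alpha^q .
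\end{equation}
The second inequality yields a comparison of weak and strong moments.

\begin{proposition}
\label{prop:moments}
For every random vector $Z$ in $\R^n$ with finite $q$-th moments,
\[
\E P(Z)\lesssim n^{(q-2)/4}\,\E P(g)\,\max_{\abs b=1}\E\scal bZ^q .
\]
\end{proposition}

Finally, feature maps are obtained by duality.

\begin{remark}
\label{rmk:minimax}
Let $\KC$ be a compact convex set of forms of degree $q$. Suppose that for every random vector
$Z$ on the compact set $\{P=1\}$ there is $L\in\KC$ with $\E L(Z)\ge\delta$. By the minimax
theorem, a single $L\in\KC$ works for all $Z$. This $L$ satisfies $L\ge\delta P$.
\end{remark}

\section{Kernels that are far from every feature map}
\label{sec:examples}

Both examples start from a kernel with random features and subtract a large part of it. A sum
of many nonnegative terms has a very light lower tail (compare \cite{KM15}), so a small
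Euclidean term restores convexity. In this section $n$ is large enough.

\paragraph{Removing the mean.}
Let $N=n^{q/2}$ and let $\xi$ be uniform on the sphere of radius $\sqrt n$. Define $\kappa$ by
$\E\scal\xi\alpha^q=\kappa\abs\alpha^q$.

\begin{proposition}
\label{prop:dense}
There are points $\xi_1,\dots,\xi_N$ on this sphere and $0<\eta\lesssim n^{-(q-2)/4}$ such that
\[
P(\alpha)=\frac1N\sum_{i=1}^N\scal{\xi_i}\alpha^q-(\kappa-q\eta)\abs\alpha^q
\]
is convex, and every $S\in\SC$ with $S\ge P$ satisfies $\E S(g)\gtrsim n^{(q-2)/4}\E P(g)$.
\end{proposition}

\paragraph{Removing the diagonals.}
For vectors $\xi_i\in\R^n$ and $\ell\in\{3,4\}$ put
\[
T_i(v_1,\dots,v_\ell)=\sum_{j_1,\dots,j_\ell\text{ distinct}}\ \prod_{t=1}^\ell\xi_{i,j_t}v_{t,j_t}.
\]
For $\ell=4$, the tensor $\sum_iT_i$ is the Gram tensor of the features $\xi_i$ with every entry
having a repeated point set to zero. We take sparse features.

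\begin{proposition}
\label{prop:sparse}
Let $n$ be a cube, $k=n^{2/3}$ and $N=nk$. There are $\xi_1,\dots,\xi_N\in\{0,\pm1\}^n$ and
$0<\theta\lesssim1$ such that
\[
P(\alpha)=\frac1k\sum_{i=1}^NT_i(\alpha,\alpha,\alpha,\alpha)+\theta\abs\alpha^4
\]
is convex and $\mathsf d(P)\gtrsim k$.
\end{proposition}

The proof of convexity separates light and heavy terms, in the manner of Friedman, Kahn and
Szemer\'edi \cite{FKS89}.

\section{Conclusions}

Convex tensor kernels are polynomially richer than those with a feature map. Nevertheless,
$\ell^p$ models enclose them much more tightly than ordinary kernels do. We determined the
exponent of this cost, and that of the distance to sums of squares, for every even order.
Two-sided approximation by feature maps is not settled: for $q=4$ the exponent lies between
$2/3$ and $3/4$, and for $q\ge6$ we have not improved the classical range. Also, our feature
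maps depend on the sample and come from a minimax argument. We do not give an efficient
algorithm for finding them.

\appendix
\section{Appendix}

We use the polarization bound $\abs{P(v_1,\dots,v_q)}\le C\prod_i\norm{v_i}$, the scalar
inequalities of Hoeffding and Bernstein, and the following consequences of
\cite[Theorems~4.1.1 and 5.1.1]{Tro15}.
\begin{itemize}
\item[(M1)] For $n_1\times n_2$ matrices $M_r$ and independent standard Gaussians $\gamma_r$,
\[
\E\Big\|\sum_r\gamma_rM_r\Big\|_\op^2\le C\log(n_1+n_2)
\max\Big\{\Big\|\sum_rM_rM_r^\top\Big\|_\op,\Big\|\sum_rM_r^\top M_r\Big\|_\op\Big\}.
\]
\item[(M2)] For independent $m\times m$ matrices $0\preceq Y_i\preceq I$ with $\sum_i\E Y_i=I$,
we have $\E\norm{\sum_iY_i}_\op\le2+\log m$.
\end{itemize}

\subsection{The Gaussian position and the Hardy--Littlewood inequality}

\begin{proof}[Proof of Proposition~\ref{prop:position}]
(i) Gaussian integration by parts gives $\E\scal{\nabla P(g)}{Mg}=\tr(HM)$ for every matrix $M$.
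For $M=I$, Euler's identity gives $\tr H=q\,\E P(g)$.

The polynomial $\varphi(t)=P(u+tv)+P(u-tv)-2P(u)$ is even and convex, and $\varphi(0)=0$. So
$0\le\varphi\le\varphi(1)$ on $[-1,1]$. Its coefficient of $t^q$ is $2P(v)$, and all norms on
polynomials of degree at most $q$ are equivalent. Hence $P(v)\le C\varphi(1)$. Take $v=\Pi_Fg$
and $u=g-v$. Since $u+v$ and $u-v$ both have the law of $g$, convexity gives
\[
\E P(v)\le C\,\E[P(g)-P(u)]\le C\,\E\scal{\nabla P(g)}{v}=C\tr(H\Pi_F).
\]

(ii) The map $M\mapsto(\E P(Mg))^{1/q}$ is a norm on matrices, so it attains its minimum on
$\{\det M=1\}$. Change variables so that the minimizer is $I$. Then $\tr(HM)=0$ for every
traceless $M$, so $H$ is a positive multiple of $I$, and a dilation gives $H=I$. The left
inequality in \eqref{eq:lewis} is (i) for a line. For the right one, $\E P(g)=n/q$, so
\[
\abs\alpha^2=q(q-1)\,\E P(g,\dots,g,\alpha,\alpha)\le Cn^{1-2/q}\norm\alpha^2 .\qedhere
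\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HL}]
For a tensor $A$ of order $\ell$, let $\norm A_\pi$ be the infimum of
$\sum_r\prod_i\norm{v_{r,i}}$ over all representations
$A=\sum_rv_{r,1}\otimes\dots\otimes v_{r,\ell}$. Let $A_{(i)}$ be $A$ reshaped as a matrix whose
rows are labelled by the $i$-th index, and $A_{(ij)}$ the matrix whose rows are labelled by the
pair of indices $i,j$. Put $G_i(A)=A_{(i)}A_{(i)}^\top$.

We prove by induction on $\ell\in\{2,\dots,d\}$ that, for every $\Lambda\ge1$ and every index $i_0$,
\begin{equation}
\label{eq:induction}
\norm A_\pi\lesssim\Lambda^{\frac\ell{2d}-\frac12}
\Big(\norm A_\Fr+\sqrt\Lambda\,\max_{i\ne i_0}\norm{A_{(i)}}_\op\Big).
\end{equation}
For $\ell=d$ and $\Lambda=1$ this gives
$\norm B_\Fr^2=\scal BB\le\norm B_\pi\lesssim\norm B_\Fr$, which is the theorem. By homogeneity
we may assume that the bracket in \eqref{eq:induction} is at most $1$.

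\emph{Step 1: a reduction.}
For each $i$, split the eigenvalues of $G_i(A)$ into dyadic blocks. Since $\tr G_i(A)\le1$, the
block $m$ spans a subspace of dimension at most $m$ on which $G_i(A)\preceq I/m$. Projecting
every index onto one of its blocks writes $A$ as a sum of at most $(1+\log_2n)^\ell$ pieces.

Let $A'\in F_1\otimes\dots\otimes F_\ell$ be a nonzero piece and put
$\lambda_i=\norm{A'_{(i)}}_\op^{-2}$. Then $\lambda_i\ge\dim F_i$ for all $i$, and
$\lambda_i\ge\Lambda$ for all $i$ but at most one. Relabel the indices so that
$\lambda_1\le\lambda_2\le\cdots$. Then $\lambda_2\ge\Lambda$. The exponent in
\eqref{eq:induction} is nonpositive, so we may replace $\Lambda$ by $\lambda_2$. It therefore
suffices to prove $\norm A_\pi\lesssim\Lambda^{\ell/(2d)-1/2}$ when
\begin{equation}
\label{eq:reduced}
\norm A_\Fr\le1,\qquad \dim F_1\le\Lambda,\qquad G_i(A)\preceq I/\Lambda\quad(i\ge2),
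\end{equation}
where the first index of $A$ is supported in $F_1$.

Let $h=\Pi_{F_1}g$, and let $A(h)$ be the contraction of the first index with $h$. Since
$A=\E[h\otimes A(h)]$, assumption \eqref{eq:regular} gives
\begin{equation}
\label{eq:contract}
\norm A_\pi\le\Lambda^{1/(2d)}\big(\E\norm{A(h)}_\pi^2\big)^{1/2}.
\end{equation}
If $\ell=2$, then $A(h)$ is a Gaussian vector with covariance at most $\Pi_F/\Lambda$, for some
$F$ with $\dim F\le\Lambda$. By Jensen's inequality and \eqref{eq:regular},
$\E\norm{A(h)}^2\le\Lambda^{1/d-1}$. This proves the case $\ell=2$. From now on $\ell\ge3$.

\emph{Step 2: a decomposition.}
For $j\ge2$, keep in the singular value decomposition of $A_{(1j)}$ only the singular values
larger than $\Lambda^{-1/2}$. This gives a tensor
\[
A^j=\sum_r\sigma_r\,U_r\otimes W_r,\qquad\sigma_r>\Lambda^{-1/2},
\]
where the $U_r$ are orthonormal tensors in the indices $1,j$ and the $W_r$ are orthonormal
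tensors in the other indices. By orthonormality,
\[
G_j(A^j)=\sum_r\sigma_r^2G_j(U_r),\qquad G_i(A^j)=\sum_r\sigma_r^2G_i(W_r)\quad(i\ne1,j).
\]
These are partial sums of the analogous expressions for $A$. Hence $G_i(A^j)\preceq I/\Lambda$
for every $i\ge2$. We claim that
\begin{equation}
\label{eq:cross}
\norm{A^j_{(1i)}}_\op\le\Lambda^{-1/2}\qquad(i\ne1,j).
\end{equation}
Let $M$ be a tensor in the indices $1,i$ and $M'$ a tensor in the remaining ones, both of
Frobenius norm $1$. Write $\cdot_i$ for contraction along the index $i$. Then
\[
\scal{A^j}{M\otimes M'}=\sum_r\sigma_r\scal{W_r\cdot_iM}{U_r\cdot_jM'} .
\]
Moreover,
\begin{align*}
\sum_r\sigma_r^2\norm{W_r\cdot_iM}_\Fr^2&=\tr\big(G_i(A^j)G_i(M)\big)\le1/\Lambda,\\
\sum_r\norm{U_r\cdot_jM'}_\Fr^2&\le\Lambda\sum_r\sigma_r^2\norm{U_r\cdot_jM'}_\Fr^2
=\Lambda\tr\big(G_j(A^j)G_j(M')\big)\le1 .
\end{align*}
The Cauchy--Schwarz inequality gives \eqref{eq:cross}.

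Put $A^1=A-\sum_{j\ge2}A^j$. For $i\ge2$ we have $\norm{(A-A^i)_{(1i)}}_\op\le\Lambda^{-1/2}$ by
construction, so \eqref{eq:cross} gives $\norm{A^1_{(1i)}}_\op\le\ell\Lambda^{-1/2}$. In
summary, $A=\sum_{j=1}^\ell A^j$, where for every $j$
\[
\norm{A^j}_\Fr\le\ell,\qquad
\norm{A^j_{(i)}}_\op,\ \norm{A^j_{(1i)}}_\op\le\ell\Lambda^{-1/2}\quad(i\ne1,j).
\]

\emph{Step 3: the induction.}
Expand $h$ in an orthonormal basis of $F_1$. Then $A^j(h)_{(i)}$ is a Gaussian matrix series,
and its two variance parameters in (M1) are at most $\norm{A^j_{(i)}}_\op^2$ and
$\norm{A^j_{(1i)}}_\op^2$. Hence
\[
\E\norm{A^j(h)_{(i)}}_\op^2\lesssim1/\Lambda\quad(i\ne1,j),\qquad \E\norm{A^j(h)}_\Fr^2\le\ell^2 .
\]
At most one index of $A^j(h)$ is exceptional. So \eqref{eq:induction} in order $\ell-1$ gives
\[
\big(\E\norm{A^j(h)}_\pi^2\big)^{1/2}\lesssim\Lambda^{\frac{\ell-1}{2d}-\frac12}.
\]
Summing over $j$ and using \eqref{eq:contract} completes the induction.
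\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frob}]
Dividing $P$ by $\lambda$, we may assume $\lambda=1$. Then
$\E\norm{\Pi_Fg}^2\le(\dim F)^{2/q}$. The multilinear form $P[\alpha]$ has norm at most
$C\norm\alpha^{q/2}$, so Theorem~\ref{thm:HL} with $d=q/2$ gives the first bound. The norm
$n^{-1/(2q)}\norm\cdot$ satisfies \eqref{eq:regular} with $d=q$, and with respect to it the
multilinear form $P$ has norm at most $C\sqrt n$. This gives the second bound.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $\omega=\max_{\abs b=1}\E\scal bZ^q$. Split the eigenvalues of $H$ into dyadic blocks, and
let $F_m$ be the span of the block $m$. Then $\dim F_m\le m$, and $H\preceq(q\,\E P(g)/m)I$ on
$F_m$. By Proposition~\ref{prop:position}(i), Corollary~\ref{cor:frob} applies to the
restriction $P_m$ of $P$ to $F_m$ with $\lambda=C\,\E P(g)/m$. Thus
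$\norm{P_m}_\Fr\lesssim\E P(g)/\sqrt m$.

Let $Z_m=\Pi_{F_m}Z$ and let $Z_m'$ be an independent copy. Minkowski's inequality gives
$\E\abs{Z_m}^q\le\omega m^{q/2}$, so
\[
\norm{\E Z_m^{\otimes q}}_\Fr^2=\E\scal{Z_m}{Z_m'}^q\le\omega\,\E\abs{Z_m'}^q\le\omega^2m^{q/2}.
\]
Therefore $\E P(Z_m)=\scal{P_m}{\E Z_m^{\otimes q}}\lesssim m^{(q-2)/4}\omega\,\E P(g)$. There
are at most $1+\log_2n$ blocks, so the triangle inequality for $\norm\cdot$ concludes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For $\mathsf c$, let $\KC=\{L\in\QC:\E L(g)\le1\}$, which is compact and convex. It contains
$\scal b\cdot^q/\E g_1^q$ for every unit vector $b$. By Proposition~\ref{prop:moments},
Remark~\ref{rmk:minimax} applies with $1/\delta\lesssim n^{(q-2)/4}\E P(g)$. The resulting
form $L/\delta$ shows that $\mathsf c(P)\lesssim n^{(q-2)/4}$.

The quantity $\mathsf s$ is invariant under linear changes of variables, so assume $H=I$. The
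form $S$ in \eqref{eq:sos} lies in $\SC$, because $\abs\alpha^q=\norm{\alpha^{\otimes q/2}}_\Fr^2$.
Corollary~\ref{cor:frob} and \eqref{eq:lewis} give $S\lesssim P$. Conversely,
\[
P(\alpha)=\scal{P[\alpha]}{\alpha^{\otimes q/2}}\le\norm{P[\alpha]}_\Fr\abs\alpha^{q/2}
\le n^{(q-2)/4}S(\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:quartic}]
Again assume $H=I$. Let $\KC=\{L\in\QC:L\le P\}$, let $Z$ be a random vector on $\{P=1\}$, and put
$\delta=\max_{L\in\KC}\E L(Z)$. By Remark~\ref{rmk:minimax}, it suffices to show that
$\delta\gtrsim n^{-3/4}$.

By \eqref{eq:lewis}, $\abs\cdot^4/(Cn)\in\KC$, so $\E\abs Z^4\le Cn\delta$. By convexity,
$\beta\mapsto P(\alpha,\alpha,\beta,\beta)$ is a positive semidefinite quadratic form for each
$\alpha$. Its square therefore lies in $\QC$, and it is at most $CP(\alpha)P(\beta)$. Hence
\[
\E P(\alpha,\alpha,Z,Z)^2\le C\delta P(\alpha)\qquad\text{for all }\alpha .
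\]
The left side, as a function of $\alpha$, lies in $\QC$ for the same reason. So we may use the
definition of $\delta$ a second time. With $Z'$ an independent copy of $Z$, we get
\[
\E P(Z',Z',Z,Z)^2\le C\delta^2 .
\]
View $\E Z^{\otimes4}$ and $P$ as symmetric $n^2\times n^2$ matrices. Let $\tau_i\ge0$ be the
eigenvalues of the first, and $p_{ij}$ the entries of the second in the corresponding
orthonormal eigenbasis. The bounds above and Corollary~\ref{cor:frob} read
\[
\sum_i\tau_i\le Cn\delta,\qquad\sum_{i,j}\tau_i\tau_jp_{ij}^2\le C\delta^2,\qquad
\sum_{i,j}p_{ij}^2\lesssim n .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
1=\E P(Z)=\sum_i\tau_ip_{ii}
\le\Big(\sum_i\tau_i\Big)^{\frac12}\Big(\sum_i\tau_i^2p_{ii}^2\Big)^{\frac14}
\Big(\sum_ip_{ii}^2\Big)^{\frac14}\lesssim\delta n^{3/4}.\qedhere
\]
\end{proof}

\subsection{The lower bounds}

Since $\QC\subset\SC$, Proposition~\ref{prop:dense} gives both lower bounds in
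Theorem~\ref{thm:main}. Adding unused variables shows that $\mathsf d_4(n)$ is nondecreasing, so
Proposition~\ref{prop:sparse} gives the lower bound in Theorem~\ref{thm:quartic}. Small values
of $n$ are absorbed in the constants.

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let the $\xi_i$ be independent copies of $\xi$. Put $\psi(t)=\min\{\abs t,\log n\}$ and, for unit
vectors $\alpha,\beta$,
\[
f_{\alpha,\beta}(\xi)=\psi(\scal\xi\alpha)^{q-2}\psi(\scal\xi\beta)^2
\le\scal\xi\alpha^{q-2}\scal\xi\beta^2 .
\]
Since $\Pr[\abs{\scal\xi\alpha}>t]\le2e^{-t^2/2}$, the expectations of the two sides differ by at
most $n^{-q}$. The function $f_{\alpha,\beta}$ takes values in $[0,(\log n)^q]$ and is
$C\sqrt n(\log n)^{q-1}$-Lipschitz in $(\alpha,\beta)$. Apply Hoeffding's inequality on an
$n^{-q}$-net of pairs of unit vectors, of size at most $e^{Cn\log n}$. With probability at least
$3/4$, for all unit $\alpha,\beta$,
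\begin{equation}
\label{eq:lowertail}
\frac1N\sum_if_{\alpha,\beta}(\xi_i)\ge\E\scal\xi\alpha^{q-2}\scal\xi\beta^2-\eta,
\qquad\eta=C(\log n)^{q+1}\sqrt{n/N}.
\end{equation}
So on the unit sphere the Hessian of $N^{-1}\sum_i\scal{\xi_i}\cdot^q-\kappa\abs\cdot^q$ is at
least $-q(q-1)\eta I$. The Hessian of $\abs\cdot^q$ is at least $qI$ there. Hence $P$ is convex.

Take $\alpha=\beta=\xi_j/\sqrt n$ in \eqref{eq:lowertail}. The truncation lowers the $j$-th term of
the average by $(n^{q/2}-(\log n)^q)/N\ge1/2$. Therefore $P(\xi_j)\ge n^{q/2}/2$ for every $j$.
On the other hand, averaging over $\xi$ with the $\xi_i$ fixed gives $\E P(\xi)=q\eta n^{q/2}$.

Let $v(\xi)$ list the values of an orthonormal basis of the forms of degree $q/2$, with respect
to the law of $\xi$. By rotation invariance, $\abs{v(\xi)}^2$ equals the dimension of this
space, which is at most $N$. Apply (M2) to $Y_i=v(\xi_i)v(\xi_i)^\top/N$, and then Markov's
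inequality. With probability at least $1/2$,
\[
\frac1N\sum_iS(\xi_i)\le2(2+\log N)\,\E S(\xi)\qquad\text{for all }S\in\SC .
\]
Fix an outcome for which both events hold. If $S\in\SC$ and $S\ge P$, then
$\E S(\xi)\gtrsim n^{q/2}$. By homogeneity, $\E S(g)/\E P(g)=\E S(\xi)/\E P(\xi)\gtrsim1/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Let $\rho=k/n$. Since $k^3=n^2$,
\begin{equation}
\label{eq:param}
N\rho^3=k,\qquad N\rho^4=k^2/n .
\end{equation}
Let $\Xi$ be an $N\times n$ matrix with independent entries, equal to $1$ and to $-1$ with
probability $\rho/2$ each, and to $0$ otherwise. Let $\xi_i$ be its rows. A vector is
$s$-sparse if it has at most $s$ nonzero entries. For $v_1,\dots,v_\ell$ in the Euclidean unit
ball, orthogonality of distinct multilinear monomials gives
\begin{equation}
\label{eq:variance}
\E T_i(v_1,\dots,v_\ell)=0,\qquad\E T_i(v_1,\dots,v_\ell)^2\le\ell!\,\rho^\ell .
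\end{equation}

\emph{Step 1: choice of $\Xi$.}
Write $[t]_\tau$ for the point of $[-\tau,\tau]$ nearest to $t$. The following properties hold
simultaneously with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(a)] For all $r,s\ge1$, all $r$-sparse $c\in[-1,1]^N$ and all $s$-sparse $b\in[-1,1]^n$,
\[
\abs{\scal c{\Xi b}}\lesssim\min\big\{kr,\ \sqrt{\rho rs(r+s)}+r+s\big\}.
\]
\item[(b)] Every submatrix with at most $n$ rows and $k$ columns has $\lesssim k^2$ nonzero entries.
\item[(c)] For $s\in\{k,n\}$ and all $s$-sparse $v_1,\dots,v_4$ in the unit ball, the numbers
$t_i=T_i(v_1,\dots,v_4)$ satisfy
\[
\Big|\sum_i[t_i]_{k/s}\Big|\lesssim k,\qquad \#\{i:\abs{t_i}>k/s\}\lesssim s .
\]
\item[(d)] For all $k$-sparse $v_1,v_2,v_3$ in the unit ball,
$\sum_i\min\{T_i(v_1,v_2,v_3)^2,1\}\lesssim k$.
\end{enumerate}
Each follows from Bernstein's inequality and a union bound, as we now check. Recall that a sum of
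independent variables bounded by $\tau$, with total variance $V$, deviates from its mean by more
than $C(\sqrt{Vu}+\tau u)$ with probability at most $2e^{-u}$. For variables in $[0,1]$, the
variance is at most the mean.

For (a), every row has at most $2k$ nonzero entries, which gives the first bound. For the second,
convexity reduces the claim to vectors with entries in $\{0,\pm1\}$. There are at most
$e^{C(r+s)\log n}$ such pairs, and $V\le\rho rs$. For (b), there are at most $e^{Cn\log n}$
submatrices, the mean is at most $\rho nk=k^2$, and $n\le k^2$.

For (c) and (d), use an $n^{-10}$-net of the $s$-sparse vectors of the unit ball, of size at most
$e^{Cs\log n}$. All the sums below are $Cn^5$-Lipschitz, so it suffices to bound them on the net.
By \eqref{eq:param} and \eqref{eq:variance}, the sum $\sum_i[t_i]_{k/s}$ has $V\le24k^2/n$, and its
mean is at most $N\,\E t_1^2/(k/s)\le24k$ in absolute value. With $u=Cs\log n$, its deviation is
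$\lesssim k$. The count in (c) is at most $\sum_i\min\{(st_i/k)^2,1\}$, whose mean is at most
$24s^2/n\le24s$. The sum in (d) has mean at most $6N\rho^3=6k$.

Finally, the order-four tensor $T=\sum_iT_i$ satisfies $\norm T_\Fr^2\le n^8$ and
\[
\E\norm T_\Fr^2=Nn(n-1)(n-2)(n-3)\rho^4\ge Nk^4/2 .
\]
So we can fix $\Xi$ satisfying (a)--(d) and
\begin{equation}
\label{eq:large}
\norm T_\Fr^2\ge Nk^4/4 .
\end{equation}

\emph{Step 2: two consequences of (a).}
We claim that there is $1\le\Theta\lesssim1$ such that
\begin{align}
\sum_{i\in I}\scal{\xi_i}v^2&\le\Theta\big(k+\abs I\,\norm v_\infty^2\big)
&&(\abs I\le n,\ \abs v\le1),\label{eq:two}\\
\norm{\Xi b}_4^4&\le\Theta k^3\norm b_4^4&&(b\in\R^n).\label{eq:four}
\end{align}
For \eqref{eq:two}, we bound $\scal c{\Xi v}$ for unit vectors $c$ supported in $I$. Order the
entries of $c$ and $v$ by absolute value and split them into dyadic blocks. The block $r\le\abs I$
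of $c$ has entries at most $r^{-1/2}$, and the block $s$ of $v$ has entries at most
$\min\{s^{-1/2},\norm v_\infty\}$. If $s\ge kr$, this pair of blocks contributes
$\lesss k\sqrt{r/s}\le\sqrt k$. Otherwise it contributes
\[
\lesssim\sqrt{\rho(r+s)}+\sqrt r\,\norm v_\infty+\sqrt{s/r}\le3\sqrt k+\sqrt{\abs I}\,\norm v_\infty .
\]
For \eqref{eq:four}, do the same with $\norm c_{4/3}=\norm b_4=1$. It suffices to show that the
minimum in (a) is at most $C(kr)^{3/4}s^{1/4}$. If $s\ge kr$, use the first bound in (a). If
$s<kr$, each of the four numbers
\[
r,\qquad s,\qquad r\sqrt{\rho s},\qquad s\sqrt{\rho r}
\]
is at most $(kr)^{3/4}s^{1/4}$. This follows respectively from $r\le N\le k^3$, from $s<kr$, from
$\rho^2rs\le\rho^2Nn=k^3$, and from $\rho^2s^3\le k^2s\le k^3r$.

\emph{Step 3: convexity.}
Fix unit vectors $\alpha,\beta$. We show that
\begin{equation}
\label{eq:hessian}
-\sum_iT_i(\alpha,\alpha,\beta,\beta)\lesssim k .
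\end{equation}
This implies that $P$ is convex for some $0<\theta\lesssim1$.

Put $a_i(v)=\abs{\scal{\xi_i}v}+\abs{\xi_i\odot v}$. Inclusion--exclusion expands
$T_i(v_1,\dots,v_\ell)$ as a sum over the partitions of $\{1,\dots,\ell\}$. A singleton $\{t\}$
contributes the factor $\scal{\xi_i}{v_t}$. A larger part contributes a factor bounded by the
product of the corresponding $\abs{\xi_i\odot v_t}$. The finest partition has coefficient $1$, and
for $\ell=4$ every other partition has at most two singletons. Therefore
\begin{align}
\abs{T_i(v_1,\dots,v_\ell)}&\le C\prod_ta_i(v_t),\label{eq:abs}\\
T_i(\alpha,\alpha,\beta,\beta)&\ge-C\big(\scal{\xi_i}\alpha^2+\scal{\xi_i}\beta^2+1\big).
\label{eq:onesided}
\end{align}

Let $J$ consist of the $k$ coordinates with the largest $\alpha_j^2+\beta_j^2$. Split each of
$\alpha,\beta$ into its \emph{sparse} part, supported in $J$, and its \emph{flat} part, supported
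outside $J$. A flat part $v$ has $\norm v_\infty^2\le2/k$. So $(kv_j^2/2)_j$ is a convex
combination of indicators of sets of size at most $k$. By (b), \eqref{eq:two} and $n\le k^2$,
\begin{equation}
\label{eq:flat}
\sum_{i\in I}a_i(v)^2\lesssim k\qquad\text{if $v$ is flat and }\abs I\le n .
\end{equation}
By splitting $I$, the same holds when $\abs I\lesssim n$.

Let $I_0$ be the set of $i$ such that $\scal{\xi_i}v^2>2\Theta$ for at least one of the four
parts $v$. By \eqref{eq:two}, no part can contribute $k$ indices, so $\abs{I_0}\le4k$. Then
\eqref{eq:two} and \eqref{eq:onesided} give
\[
-\sum_{i\in I_0}T_i(\alpha,\alpha,\beta,\beta)\lesssim k .
\]
For $i\notin I_0$, all four parts satisfy $a_i(v)\lesssim1$. By multilinearity, it remains to
show that $\abs{\sum_{i\notin I_0}t_i}\lesssim k$, where $t_i=T_i(v_1,\dots,v_4)$ and each $v_t$
is one of the four parts.

Take $s=k$ if all the $v_t$ are sparse, and $s=n$ otherwise. Let
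$I_1=\{i\notin I_0:\abs{t_i}>k/s\}$. By (c), $\abs{I_1}\lesssim s$ and
\[
\Big|\sum_{i\notin I_0}t_i\Big|\le\Big|\sum_i[t_i]_{k/s}\Big|+\abs{I_0}+\sum_{i\in I_1}\abs{t_i}
\lesssim k+\sum_{i\in I_1}\abs{t_i}.
\]
The last sum is $\lesssim k$ in each of the three possible cases.
\begin{itemize}
\item No argument is flat. Then $\abs{I_1}\lesssim k$, and $\abs{t_i}\lesssim1$ by \eqref{eq:abs}.
\item At least two arguments, say $v_3$ and $v_4$, are flat. Then
$\abs{t_i}\lesssim a_i(v_3)a_i(v_4)$, and we apply the Cauchy--Schwarz inequality and
\eqref{eq:flat}.
\item Exactly one argument, say $v_4$, is flat. Its support is disjoint from the other three, so
$t_i=T_i(v_1,v_2,v_3)\scal{\xi_i}{v_4}$. By \eqref{eq:abs} and (d),
$\sum_{i\notin I_0}T_i(v_1,v_2,v_3)^2\lesssim k$. We apply again the Cauchy--Schwarz inequality
and \eqref{eq:flat}.
\end{itemize}
This proves \eqref{eq:hessian}.

\emph{Step 4: the distance from feature maps.}
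For every coordinate vector $e_j$ we have $P(e_j)=\theta$. Since $T$ vanishes on repeated indices,
$\scal T{\xi_i^{\otimes4}}=\scal T{T_i}$, and \eqref{eq:large} gives
\[
\sum_iP(\xi_i)\ge\frac1k\norm T_\Fr^2\ge\frac{Nk^3}4 .
\]
Suppose that $P\le L\le DP$ with $L=\sum_r\scal{b_r}\cdot^4$. Applying \eqref{eq:four} to each
$b_r$, we obtain
\[
\frac{Nk^3}4\le\sum_iL(\xi_i)\le\Theta k^3\sum_jL(e_j)\le\Theta k^3nD\theta .
\]
Since $N=nk$, this gives $D\ge k/(4\Theta\theta)\gtrsim k$.
\end{proof}

\end{document}
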